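# The Uzawa algorithm for L¹-fitting: Exact convergence rates for piecewise smooth images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of the Uzawa algorithm for $L^1$-fitting with $H^1$-regularization, which has been observed to grow as the regularization parameter $\beta$ decreases. The algorithm is taken in function space, on a rectangle with homogeneous Dirichlet conditions, with zero initial multiplier and a step proportional to $\beta$. For small $\beta$ and every piecewise smooth image outside $H^2\cap H^1_0$, we determine the error after $n$ iterations up to constants independent of $n$ and $\beta$. If the image has a jump, the relative $H^1$-error is of exact order $(1+\beta n)^{-3/4}$. If only its gradient jumps, the exact order is $(1+n)^{-1/4}(1+\beta^2n)^{-1/2}$. Nothing is assumed about the solution or its free boundary. The proof combines direct and inverse estimates for the algorithm with a bound, uniform for $\beta\le1$, on the total variation of the multiplier.

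**AMS Subject Classification:** 65K15, 68U10, 35R35

**Key words:** denoising, Uzawa algorithm, convergence rate, bounded variation, free boundary

## 1 Introduction

Let $\Omega=(0,L_1)\times(0,L_2)$, let $z\in L^2(\Omega)$ be an observed image and let $\beta>0$. We are concerned with the denoising problem

$$\min_{v\in H^1_0(\Omega)}\mathcal J(v),\qquad \mathcal J(v)=\int_\Omega\Big[|v-z|+\frac\beta2|\nabla v|^2\Big]dx. \tag{1}$$

Its solution $u\in H^1_0(\Omega)$ and the associated multiplier $\lambda$ are characterized by

$$\beta\Delta u=\lambda,\qquad |\lambda|\le1,\qquad \lambda(u-z)=|u-z|; \tag{2}$$

see [8, 9]. With $P(s)=\min(1,\max(-1,s))$, the Uzawa algorithm for (2) reads

$$\lambda^0=0,\qquad u^n\in H^1_0(\Omega),\quad \beta\Delta u^n=\lambda^n,\qquad \lambda^{n+1}=P\big(\lambda^n+\beta\rho(u^n-z)\big). \tag{3}$$

Throughout, $\rho\in(0,2\kappa_0)$ is fixed, $\kappa_0$ being the first Dirichlet eigenvalue of $-\Delta$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and set

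$$\operatorname{nit}(\varepsilon,\beta)=\min\{n:\ \|\nabla(u^n-u)\|\le\varepsilon\|\nabla u\|\}.$$

Glowinski, Kärkkäinen, Valkonen and Ivannikov [8, Theorem 2.1] proved that (3) converges, without giving a rate. In [8, Remark 2.5] they discuss the experiments of [11], where the iteration count became prohibitive for small $\beta$. They attribute this to the growth of $\|\lambda\|/\beta$, which is unbounded unless $z\in H^2\cap H_0^1$. This suggests our question: *for a given image, how does the number of iterations actually depend on $\beta$ and on the accuracy?*

The explicit solution for a step image in [8, Section 5.2] shows where the difficulty lies. There $u\ne z$ only in a layer of width $2\sqrt\beta$ around the step. At the rim of this layer, $\lambda$ jumps from $\pm1$ to $0$, while the residual $u-z$, which drives (3), vanishes to second order. We show that such rims determine the speed of the algorithm. For piecewise smooth images (defined in Section 3.1) and small $\beta$ and $\varepsilon$, we obtain the following orders, each both an upper and a lower bound.

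| Image | Relative $L^2$-error of $\lambda^n$ | Relative $H^1$-error of $u^n$ | $\operatorname{nit}(\varepsilon,\beta)$ |
|---|---|---|---|
| Edge: $z\notin H^1_0$ | $(1+\beta n)^{-1/4}$ | $(1+\beta n)^{-3/4}$ | $\beta^{-1}\varepsilon^{-4/3}$ |
| Crease: $z\in H^1_0\setminus H^2$ | $(1+\beta^2n)^{-1/4}$ | $(1+n)^{-1/4}(1+\beta^2n)^{-1/2}$ | $\min\{\varepsilon^{-4},(\beta\varepsilon)^{-4/3}\}$ |

For the remaining piecewise smooth images, $u=z$ when $\beta$ is small [8, Remark 2.4].

Algorithm (3) is a projected gradient method for a dual problem that is not strongly convex. The general theory of such methods gives the exponent $1/2$ for the $H^1$-error and no rate for the multipliers (see, e.g., [1]). Better rates are known under hypotheses on the unknown solution, such as source or Łojasiewicz conditions [5, 7] or a bang-bang structure [13].

The closest work we know is that of Pörner and Wachsmuth [12]. They prove upper bounds for a different, Bregman-type iteration under pointwise constraints, assuming a combined source and active set condition. Our functional $K$ below measures a similar combination, and the summation in the proof of Theorem 2.1 parallels theirs. Comparison with mollified functions was used to obtain rates in [4, 10], and [4] also contains lower bounds for problems over measures.

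To our knowledge, no exponent above $1/2$ has been derived for (3) from piecewise smoothness of the data alone, and no matching lower bound has been given. Two ingredients make this possible. One is an auxiliary sequence in $H_0^1$ that follows the rough iterates $\lambda^n$. The other extends to discontinuous data the bounded variation estimate that Brézis and Kinderlehrer [2] proved for smooth obstacles.

Section 2 treats arbitrary $z\in L^2(\Omega)$: it gives the direct and inverse estimates and identifies the images for which nit stays bounded as $\beta\to0$. Section 3 studies the multiplier of a piecewise smooth image. The rates in the table are proved in Section 4.

## 2 Error estimates for an arbitrary image

### 2.1 Generalities

Positive constants $c,C$ depend only on $\Omega$, $\rho$ and $z$, and $X\asymp Y$ means $cY\le X\le CY$. Let $G=(-\Delta)^{-1}$ with Dirichlet conditions, and put

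$$U=\beta u,\qquad Z=\beta z,\qquad W=U-Z,\qquad e^n=\lambda^n-\lambda.$$

Then $\lambda^{n+1}=P(\lambda^n-\rho Ge^n+\rho W)$, and (2) gives $We^n\le0$ a.e. We measure the error by

$$a_n=\|e^n\|,\qquad b_n=\|\nabla Ge^n\|=\beta\|\nabla(u^n-u)\|,\qquad c_n=\int_\Omega|W||e^n|\,dx,$$

and set $E_n=b_n^2+2c_n$. Note that $|(e^n,\varphi)|\le b_n\|\nabla\varphi\|$ for $\varphi\in H^1_0(\Omega)$.

The multiplier minimizes $F(\mu)=\frac12(G\mu,\mu)+(Z,\mu)$ over $|\mu|\le1$, and $E_n=2(F(\lambda^n)-F(\lambda))$. Since (3) is the projected gradient method for $F$ and $\rho\|G\|<2$, the sequence $E_n$ is nonincreasing.

The variational inequality for the projection gives

$$a_{n+1}^2+\rho c_{n+1}\le(e^n-\rho Ge^n,e^{n+1})\le\tfrac12\|e^n-\rho Ge^n\|^2+\tfrac12a_{n+1}^2 .$$

Set $\sigma=\rho\min(1,2-\rho/\kappa_0)$. Using $\|Ge^n\|^2\le b_n^2/\kappa_0$, we get $a_{n+1}^2+\sigma(b_n^2+2c_{n+1})\le a_n^2$. Hence $a_n$ is nonincreasing, and

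$$\sum_{k\ge m}b_k^2\le\frac{a_m^2}\sigma,\qquad \sum_{k>m}E_k\le\frac{a_m^2}\sigma,\qquad b_n^2\le E_n\le\frac{2a_{\lfloor n/2\rfloor}^2}{\sigma n}\quad(n\ge1). \tag{4}$$

These estimates are classical.

### 2.2 Direct and inverse estimates

The iterates $\lambda^n$ inherit the roughness of $z$, so they cannot be used as test functions. We replace them by the sequence obtained on deleting $W$ from the update:

$$\mu^0=0,\qquad \mu^{n+1}=P(\mu^n-\rho Ge^n).$$

**Lemma 2.1.** *For every $n$ we have $\mu^n\in H^1_0(\Omega)$ and*

$$e^n(\mu^n-\lambda^n)\ge0,\qquad |\mu^n-\lambda^n|\le n\rho|W|\quad\text{a.e.}, \tag{5}$$

$$\|\nabla\mu^n\|\le\rho\sum_{k<n}b_k,\qquad 2\sum_{k\le n}(\lambda^k,e^k)\le\frac\rho\sigma a_0^2. \tag{6}$$

*Proof.* Since $P$ is nondecreasing and 1-Lipschitz, $\lambda^{n+1}-\mu^{n+1}$ lies pointwise between $0$ and $\lambda^n-\mu^n+\rho W$. By induction, $\lambda^n-\mu^n$ lies between $0$ and $n\rho W$. Together with $We^n\le0$, this proves (5).

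Truncation maps $H^1_0$ into itself and does not increase the Dirichlet integral. This gives the first inequality in (6), and also

$$\|\nabla\mu^{k+1}\|^2\le\|\nabla\mu^k\|^2-2\rho(\mu^k,e^k)+\rho^2b_k^2 .$$

Sum over $k\le n$, and use $(\lambda^k,e^k)\le(\mu^k,e^k)$ and (4). □

Define $K(0)=\|\lambda\|$ and, for $t>0$,

$$K(t)^2=\inf_{\varphi\in H^1_0(\Omega)}\Big\{\big\|(|\lambda-\varphi|-t|W|)_+\big\|^2+t^{-1}\|\nabla\varphi\|^2\Big\}. \tag{7}$$

This nonincreasing function measures the roughness of $\lambda$ where the residual is small.

**Theorem 2.1.** *Let $z\in L^2(\Omega)$ and $\beta>0$. For all $n\ge0$ and $m\ge\max(n,1)$,*

$$a_n^2\le\frac{2(1+\rho/\sigma)}{n+1}\sum_{k=0}^nK(\sigma k/2)^2, \tag{8}$$

$$K(\rho m)\le\big(1+\sqrt{\rho/\sigma}\big)a_n+\sqrt{\rho/m}\,\sum_{k<n}b_k. \tag{9}$$

*Proof.* 1) For $\varphi\in H^1_0$ and $t>0$,

$$|(\lambda,e^k)|\le b_k\|\nabla\varphi\|+a_k\big\|(|\lambda-\varphi|-t|W|)_+\big\|+tc_k .$$

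Young's inequality gives $2|(\lambda,e^k)|\le K(t)^2+a_k^2+tE_k$, which also holds for $t=0$. Take $t=\sigma k/2$. Since $(\lambda^k,e^k)=a_k^2+(\lambda,e^k)$, relation (6) yields

$$\sum_{k\le n}a_k^2\le\frac\rho\sigma a_0^2+\sum_{k\le n}K(\sigma k/2)^2+\frac\sigma2\sum_{k\le n}kE_k .$$

By (4),

$$\sigma\sum_{k\le n}kE_k=\sigma\sum_{j<n}\ \sum_{j<k\le n}E_k\le\sum_{j<n}a_j^2,$$

so the last term can be absorbed on the left. As $a_0=K(0)$ and $a_k$ is nonincreasing, (8) follows.

2) Take $\varphi=\mu^m$ and $t=\rho m$ in (7). By Lemma 2.1,

$$K(\rho m)\le a_m+\sqrt{\rho/m}\sum_{k<m}b_k .$$

Now $a_m\le a_n$, and (4) gives $\sum_{n\le k<m}b_k\le\sqrt{m/\sigma}\,a_n$. This proves (9). □

**Remark 2.1.** Fix $\beta$ and $0<\gamma<1/2$. By (4), (8) and (9), $a_n=O(n^{-\gamma})$ if and only if $K(t)=O(t^{-\gamma})$. This is a nonlinear counterpart of the converse theorems for linear regularization methods [5].

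It also shows that some assumption on $z$ is needed for a rate. Choose $|\lambda|\le1$ belonging to no $H^s$ with $s>0$, and let $z=-G\lambda/\beta$. Then $W=0$, and $K(t)$ is equivalent to the interpolation functional of $\lambda$ for the pair $(L^2,H^1_0)$, evaluated at $t^{-1/2}$. So $a_n$ has no algebraic rate.

### 2.3 When is the convergence uniform in β?

**Lemma 2.2.** *Let $z\in H^1_0(\Omega)$, and let $v\in H^2\cap H^1_0$ satisfy $\beta|\Delta v|\le1$. Then $\|\nabla(u-z)\|\le\|\nabla(v-z)\|$ and*

$$\|\nabla(u^n-u)\|^2+\frac{\|\Delta u^n\|^2}{n+1}\le C\Big(\|\nabla(v-z)\|^2+\frac{\|\Delta v\|^2}{n+1}\Big). \tag{10}$$

*Proof.* Here $2F(\mu)=\|\nabla(G\mu+Z)\|^2-\|\nabla Z\|^2$, so the first claim is the inequality $F(\lambda)\le F(\beta\Delta v)$. The same identity shows that $x_n=\|\nabla(u^n-z)\|$ is nonincreasing and that $b_n^2\le E_n\le\beta^2x_n^2$.

Put $y=\|\nabla(v-z)\|$ and $D_n=\|\Delta(u^n-v)\|^2$. Since $P$ fixes $\beta\Delta v$,

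$$D_{n+1}\le\|\Delta(u^n-v)+\rho(u^n-z)\|^2\le D_n-\sigma x_n^2+2\rho x_ny\le D_n-\tfrac\sigma2x_n^2+Cy^2 .$$

Summing, with $D_0=\|\Delta v\|^2$, gives (10). □

**Theorem 2.2.** *Let $z\in L^2(\Omega)\setminus\{0\}$ and $0<\varepsilon<1$. If $z\in H^1_0(\Omega)$, then $\operatorname{nit}(\varepsilon,\beta)$ is bounded for $0<\beta\le1$. Otherwise it tends to infinity as $\beta\to0$.*

*Proof.* Let $z\in H^1_0$, and take $v\in C_c^\infty(\Omega)$ close to $z$ in $H^1_0$. If $\beta\|\Delta v\|_\infty\le1$, we use (10). If not, (4) gives

$$\|\nabla(u^n-u)\|^2\le\frac{2|\Omega|\,\|\Delta v\|_\infty^2}{\sigma n}.$$

Thus $\|\nabla(u^n-u)\|\to0$ uniformly in $\beta$. Comparing the minimizers for two values of $\beta$ shows that $\|\nabla u\|$ is nonincreasing in $\beta$. It is positive, since $u=0$ would give $\lambda=0$ and then $z=0$ by (2). It is therefore bounded below for $\beta\le1$, which proves the first claim.

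Let $z\notin H^1_0$. Comparison with smooth functions in (1) shows that $u\to z$ in $L^1$ as $\beta\to0$, so $\|\nabla u\|\to\infty$. On the other hand, (3) and $\|I-\rho G\|\le1$ give $\|\Delta u^n\|\le n\rho\|z\|$. For each fixed $n$, the relative error therefore tends to $1$. □

## 3 The multiplier of a piecewise smooth image

### 3.1 Generalities

We call $z$ *piecewise smooth* if there is a set $S$, with $\partial\Omega\subset S\subset\bar\Omega$, such that:

- $S$ is a finite union of compact, regular, embedded $C^3$ arcs which meet only at their endpoints;
- $z\in C^3(\Omega\setminus S)$, with bounded derivatives of orders $0$ to $3$.

Corners and junctions are allowed. Every image that is constant on each of finitely many pixels qualifies. From now on, $z$ is piecewise smooth and $0<\beta\le1$.

We extend functions on $\Omega$ by odd reflection in each variable to the torus $\mathbb T=\mathbb R^2/(2L_1\mathbb Z\times2L_2\mathbb Z)$, and reflect $S$ accordingly. The relations $\Delta U=\lambda$ and $\lambda W=|W|$ then hold on $\mathbb T$.

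We say that $z$ has an *edge* if $z\notin H^1_0(\Omega)$, and a *crease* if $z\in H^1_0(\Omega)\setminus H^2(\Omega)$. Near a point of $S$ that is not an endpoint, $z$ and $\nabla z$ have continuous one-sided limits. We denote their differences by $[z]$ and $[\nabla z]$. Finite sets are removable for $W^{1,\infty}$. Hence $[z]\ne0$ at some such point in the edge case, and $[\nabla z]\ne0$ at some such point in the crease case. We always have $z\in BV\cap L^\infty(\mathbb T)$, and in the crease case also $\nabla z\in BV\cap L^\infty(\mathbb T)$.

For $f\in BV\cap L^\infty(\mathbb T)$, let $|Df|$ denote its total variation on $\mathbb T$, and $f_h$ its convolution with a radial mollifier of radius $h$. Then

$$\|f-f_h\|_{L^1}+\|f-f_h\|_{L^2}^2\le Ch,\qquad \|\nabla f_h\|_{L^\infty}+\|\nabla f_h\|_{L^2}^2\le C/h, \tag{11}$$

where $C$ depends only on a bound for $\|f\|_\infty+|Df|$. If $f$ is odd in each variable, then $f_h\in H^1_0(\Omega)$.

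### 3.2 A uniform bound on the total variation

Away from $S$, the variation of $\lambda$ can be estimated as for the obstacle problem. This leaves a term involving $D^2U$ along $S$, which the following lemma controls by the *square root* of the variation. The lemma is related by duality to the approximation of harmonic functions by functions with integrable gradient [6, Chapter VIII]. We give a direct proof.

**Lemma 3.1.** *Let $S_h=\{x\in\mathbb T:\operatorname{dist}(x,S)<2h\}$. If $\Delta v=f$ on $\mathbb T$, with $f\in BV(\mathbb T)$ and $|f|\le2$, then*

$$\int_{S_h}|D^2v|^2dx\le Ch\,(1+|Df|)\qquad\text{for all }h>0.$$

*Proof.* 1) *Reduction to a line.* We may assume that $v$ has mean zero and, by mollification, that $f$ is smooth. Elliptic regularity gives $\|v\|_{C^1}+\|v\|_{H^2}\le C$, so only small $h$ need be considered.

The neighbourhood of a short arc is covered by transversal translates, over a distance $O(h)$, of a slightly longer arc. The hypotheses are translation invariant. It therefore suffices to prove, for a fixed short $C^3$ arc $\gamma$, that

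$$\int_\gamma|D^2v|^2ds\le C(1+|Df|). \tag{12}$$

Let $(s,y)$ be arc length and signed distance for a slight extension of $\gamma$. With $\kappa$ the curvature and $j=1-\kappa(s)y$, the equation becomes

$$v_{ss}+v_{yy}=f+\kappa j^{-1}v_y+\big[(1-j^{-2})v_{ss}-y\kappa'j^{-3}v_s\big].$$

The bracket is $y$ times a function bounded in $L^2$. Multiply $v$ by a cutoff equal to $1$ near $\gamma$. We obtain a compactly supported $C^2$ function $V$ on $\mathbb R^2$ with

$$V_{ss}+V_{yy}=g=g_1+yg_2,$$

where $g_1,g_2$ are continuous, have support in a fixed compact set, and satisfy

$$\|g_1\|_{L^\infty}+\|g_2\|_{L^2}\le C,\qquad \|\partial_sg_1\|_{L^1}\le C(1+|Df|).$$

2) *The estimate on the line.* Taking the Fourier transform in $s$, we have for $\xi\neq0$

$$\hat V(\xi,y)=-\frac1{2|\xi|}\int e^{-|\xi||y-y'|}\hat g(\xi,y')\,dy'.$$

Consequently,

$$|\xi|^2|\hat V(\xi,0)|+|\xi||\hat V_y(\xi,0)|\le\int|\xi|e^{-|\xi y|}|\hat g_1(\xi,y)|\,dy+\int|\hat g_2(\xi,y)|\,dy .$$

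The last term is bounded in $L^2(d\xi)$. For the first, we use the Schwarz inequality and the identity $\int|\xi||\xi y|^{-1/2}e^{-|\xi y|}dy=2\sqrt\pi$. Its squared $L^2(d\xi)$-norm is then at most

$$2\sqrt\pi\iint|\xi|\,|\xi y|^{1/2}e^{-|\xi y|}|\hat g_1(\xi,y)|^2\,d\xi\,dy. \tag{13}$$

For a function $p$ of one variable and $R>0$, Plancherel's theorem gives

$$\int_{R\le|\xi|\le2R}|\xi||\hat p|^2d\xi\le CR\,\|p(\cdot+1/R)-p\|_{L^2}^2\le C\|p\|_{L^\infty}\|p'\|_{L^1}.$$

Moreover, $\sum_{R\in2^{\mathbb Z}}(R|y|)^{1/2}e^{-R|y|}$ is bounded uniformly in $y$. Hence (13) is at most $C\|g_1\|_{L^\infty}\|\partial_sg_1\|_{L^1}$.

This bounds the squared $L^2$-norms of $V_{ss}$ and $V_{sy}$ on $\{y=0\}$ by $C(1+|Df|)$. On that line $V_{yy}=g_1-V_{ss}$, so (12) follows. □

**Theorem 3.1.** *If $z$ is piecewise smooth, then $\lambda\in BV(\mathbb T)$ and $|D\lambda|\le C$ for all $0<\beta\le1$.*

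*Proof.* 1) *An estimate away from $S$.* This step follows the idea of [2]. Let

$$\chi=\min\{1,(\operatorname{dist}(\cdot,S)/h-1)_+\}.$$

Let $\partial^\tau$ be a difference quotient in a coordinate direction, with step $0<\tau<h/2$, and put $w=\partial^\tau W$. Near the support of $\chi$, we have $w\in H^2$ and $\Delta w=\partial^\tau\lambda-\partial^\tau\Delta Z$.

By (2) and the monotonicity of the sign function, $w\,\partial^\tau\lambda\ge0$. Also, $\Delta w=0$ a.e. on $\{w=0\}$. Hence, a.e. on the support of $\chi$,

$$|\partial^\tau\lambda|\le\operatorname{sgn}(w)\Delta w+|\partial^\tau\Delta Z| .$$

Integration by parts gives $\int\chi P(w/\eta)\Delta w\le\int|\nabla\chi||\nabla w|$ for every $\eta>0$. Letting $\eta\to0$, we obtain

$$\int\chi|\partial^\tau\lambda|\le\int|\nabla\chi||\nabla w|+\int\chi|\partial^\tau\Delta Z| .$$

Now use $|\partial^\tau(\chi\lambda)|\le\chi|\partial^\tau\lambda|+|\partial^\tau\chi|$ and let $\tau\to0$. The derivatives of $Z$ are bounded off $S$, and $|S_h|\le Ch$. It follows that $X=|D(\chi\lambda)|$ is finite, with

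$$X\le C+\frac Ch\int_{S_h}|D^2U|\le C+C\Big(\frac1h\int_{S_h}|D^2U|^2\Big)^{1/2}. \tag{14}$$

2) *Closing the estimate.* Write $U=U_1+U_2$, where $\Delta U_1$ and $\Delta U_2$ equal $\chi\lambda$ and $(1-\chi)\lambda$, each with its mean removed. Then $\int_{\mathbb T}|D^2U_2|^2\le|S_h|\le Ch$, while Lemma 3.1 gives $\int_{S_h}|D^2U_1|^2\le Ch(1+X)$. Thus (14) implies

$$X\le C+C\sqrt{1+X}.$$

So $X\le C$, independently of $h$ and $\beta$. Let $h\to0$ and use the lower semicontinuity of the total variation. □

### 3.3 The transition layer and a lower bound for K

Let $\mathcal C=\{x\in\mathbb T\setminus S: u(x)=z(x)\}$ be the contact set. Almost everywhere, $\lambda=\beta\Delta z$ on $\mathcal C$ and $|\lambda|=1$ off $\mathcal C$. The natural width of the transition layer is

$$\delta=\sqrt\beta\ \text{ for an edge},\qquad \delta=\beta\ \text{ for a crease}.$$

**Lemma 3.2.** *If $z$ has an edge or a crease, then $\|\lambda\|^2+|\mathbb T\setminus\mathcal C|\le C\delta$. For an edge, we also have $E_0\le C\beta^{3/2}$.*

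*Proof.* For an edge, take $h=\sqrt\beta$. By (11),

$$E_0=2\beta\mathcal J(u)\le2\beta\mathcal J(z_h)\le C\beta^{3/2}.$$

Theorem 3.1 allows us to apply (11) to $\lambda$, and so

$$\|\lambda\|^2\le\|\lambda-\lambda_h\|_{L^1}+b_0\|\nabla\lambda_h\|\le C\sqrt\beta .$$

Finally, $|\mathbb T\setminus\mathcal C|\le4\|\lambda\|^2$.

For a crease, $W$ is Lipschitz and $\nabla z\in BV(\mathbb T)$. Thus, for $\eta>0$,

$$\int_{\mathbb T}\lambda P(W/\eta)=-\int_{\mathbb T}\nabla U\cdot\nabla P(W/\eta)\le-\int_{\mathbb T}\nabla Z\cdot\nabla P(W/\eta)\le C\beta .$$

Letting $\eta\to0$ gives $|\mathbb T\setminus\mathcal C|\le C\beta$. Since $|\lambda|\le C\beta$ on $\mathcal C$, the bound on $\|\lambda\|^2$ follows. □

**Theorem 3.2.** *Let $z$ be piecewise smooth, with an edge or a crease. There exist $\beta_0,C_1,c>0$ such that*

$$K(t)\ge c\,t^{-1/4}\qquad\text{for }0<\beta\le\beta_0\text{ and }t\ge C_1\delta^{-2}.$$

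*Proof.* We use two classical facts, for $0<h\le1$.

(a) On every disc of radius $3h$, the function $U$ is within $Ch^2$ of a polynomial of degree at most two. Indeed, $|\Delta U|\le1$ implies $\|D^2U\|_{BMO}\le C$ [14, Chapter IV]. The claim follows from the John–Nirenberg, Poincaré and Sobolev inequalities.

(b) Suppose a polynomial of degree at most two is bounded by $M$ on at least half, in measure, of a square $Q$ of side $h$. Then it is bounded by $CM$ on every disc of radius $3h$ containing $Q$. This is a case of the Remez inequality [3].

Take $\beta_0$ so small that $|\lambda|\le1/2$ a.e. on $\mathcal C$. Choose Cartesian coordinates $(s,y)$ and a small $l>0$, depending only on $z$, with the following properties. In $(-4l,4l)^2$, the set $S$ is a graph $y=g(s)$, with $g(0)=0$ and $|g'|\le1/2$. Along this graph, $|[z]|\ge c$ in the edge case and $|[\nabla z]|\ge c$ in the crease case.

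Let $h\le l/4$, and let $Q(s,y)$ be the open square of side $h$ centred at $(s,y)$. We call such a square *balanced* if it avoids $S$ and $\mathcal C$ occupies exactly half of it.

1) *Contact cannot prevail on both sides of $S$.* Fix $|s|\le l$. The squares $Q^\pm=Q(s,g(s)\pm2h)$ avoid $S$ and lie in the disc $B$ of radius $3h$ about $(s,g(s))$. Let $\ell_\pm$ be the one-sided first-order Taylor polynomials of $z$ at that point, and let $q$ be the polynomial given by (a) on $B$.

On $Q^\pm\cap\mathcal C$ we have $|q-\beta\ell_\pm|\le Ch^2$. If $\mathcal C$ occupies at least half of both squares, (b) gives

$$\beta\big(|[z]|+3h|[\nabla z]|\big)=\beta\sup_B|\ell_+-\ell_-|\le Ch^2 .$$

This is impossible when $h\le c_*\delta$, for a suitable $c_*>0$. We assume this bound from now on. Then $\mathcal C$ occupies less than half of at least one of $Q^\pm$.

2) *There are many balanced squares.* Slide that square vertically away from the graph, until its centre is at height $g(s)\pm2l$. The proportion occupied by $\mathcal C$ varies continuously. Either we meet a balanced square, or the swept column contains a subset of $\mathbb T\setminus\mathcal C$ of area at least $lh/2$.

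The points $s\in h\mathbb Z\cap[-l,l]$ give at least $l/h$ disjoint columns. By Lemma 3.2, the second alternative occurs in at most $C\delta/(lh)$ of them. After decreasing $\beta_0$, we have at least $l/(2h)$ disjoint balanced squares.

3) *Each balanced square contributes to $K$.* On a balanced square $Q$, the function $W$ is within $Ch^2$ of a polynomial of degree at most two, by (a) and the smoothness of $z$. It also vanishes on half of $Q$. By (b), $|W|\le C_2h^2$ on $Q$.

Given $t$, choose $h=(8C_2t)^{-1/2}$. The restrictions on $h$ hold if $t\ge C_1\delta^{-2}$ with $C_1$ large, and then $t|W|\le1/8$ on $Q$.

Let $\varphi\in H^1_0(\Omega)$, extended to $\mathbb T$, and put $r=(|\lambda-\varphi|-t|W|)_+$. For a.e. $x\in Q\cap\mathcal C$ and $x'\in Q\setminus\mathcal C$,

$$\tfrac12\le|\lambda(x)-\lambda(x')|\le\tfrac14+r(x)+r(x')+|\varphi(x)-\varphi(x')| .$$

Subtract $1/4$, square, and integrate in $x$ and $x'$. The Poincaré inequality on $Q$ gives

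$$\int_Q\big(r^2+h^2|\nabla\varphi|^2\big)\,dx\ge ch^2 .$$

Summing over the balanced squares and minimizing over $\varphi$, we get $K(t)^2\ge ch$, which is the claim. □

## 4 Convergence rates for piecewise smooth images

### 4.1 The main result

**Theorem 4.1.** *Let $z$ be piecewise smooth on the rectangle $\Omega$, let $0<\rho<2\kappa_0$, and let $u^n,\lambda^n$ be given by (3). There is $\beta_0>0$ such that the following hold for all $n\ge0$, with constants depending only on $\Omega$, $\rho$ and $z$.*

*(i) For $0<\beta\le1$,*

$$\|\lambda^n-\lambda\|\le C(n+1)^{-1/4},\qquad \|\nabla(u^n-u)\|\le C\beta^{-1}(n+1)^{-3/4}.$$

*(ii) If $z$ has an edge and $0<\beta\le\beta_0$, then*

$$\|\lambda^n-\lambda\|\asymp\beta^{1/4}(1+\beta n)^{-1/4},\qquad \|\nabla(u^n-u)\|\asymp\beta^{-1/4}(1+\beta n)^{-3/4}.$$

*(iii) If $z$ has a crease and $0<\beta\le\beta_0$, then*

$$\|\lambda^n-\lambda\|\asymp\beta^{1/2}(1+\beta^2n)^{-1/4},\qquad \|\nabla(u^n-u)\|\asymp(1+n)^{-1/4}(1+\beta^2n)^{-1/2}.$$

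*Proof.* 1) *Upper bounds.* Take $\varphi=\lambda_h$ with $h=t^{-1/2}$ in (7). Theorem 3.1 and (11) give $K(t)^2\le Ct^{-1/2}$. Then (8) and (4) prove (i).

Suppose now that $z$ has an edge or a crease, and put $N=n+\delta^{-2}$. From (i), Lemma 3.2 and the monotonicity of $a_n$,

$$a_n\le CN^{-1/4},\qquad \sum_{k<n}b_k\le CN^{1/4}. \tag{15}$$

For an edge, (i) and $b_n^2\le E_0\le C\beta^{3/2}$ also give $b_n\le CN^{-3/4}$.

2) *Lower bound for the multipliers.* Let $m=\lceil MN\rceil$, where $M\ge\max(1,C_1/\rho)$. Theorem 3.2, (9) and (15) give

$$c\,m^{-1/4}\le Ca_n+Cm^{-1/2}N^{1/4}\le Ca_n+CM^{-1/4}m^{-1/4},$$

with constants independent of $M$. Fixing $M$ large, we obtain $a_n\ge cN^{-1/4}$. This proves the first relations in (ii) and (iii).

3) *Lower bound for the images.* By (5), $a_n^2\le(\mu^n-\lambda,e^n)$. Inserting $\lambda_h$ and using (6), (11) and (15), we find

$$a_n^2\le b_n\big(\|\nabla\mu^n\|+\|\nabla\lambda_h\|\big)+a_n\|\lambda-\lambda_h\|\le Cb_n\big(N^{1/4}+h^{-1/2}\big)+Ca_nh^{1/2}.$$

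Take $h=\theta N^{-1/2}$. By step 2, a small fixed $\theta$ makes the last term at most $a_n^2/2$. Hence

$$b_n\ge cN^{-3/4}. \tag{16}$$

This completes the proof of (ii).

4) *The crease case.* Let $\theta_0>0$ be a small constant, chosen below. If $n+1>\theta_0\beta^{-2}$, then $N\asymp n+1$, and the second relation in (iii) follows from (i) and (16).

Suppose that $n+1\le\theta_0\beta^{-2}$. Applying (11) to $\nabla z$ gives

$$\|\nabla(z_h-z)\|^2\le Ch,\qquad \|\Delta z_h\|_\infty+\|\Delta z_h\|^2\le C_3/h .$$

So $v=z_h$ is admissible in Lemma 2.2 whenever $h\ge C_3\beta$. For small $\theta_0$, we may use both $h=C_3\beta$ and $h=(n+1)^{-1/2}$. They give

$$\|\nabla(u-z)\|\le C\beta^{1/2},\qquad \|\nabla(u^n-u)\|\le C(n+1)^{-1/4},\qquad \|\Delta u^n\|\le C(n+1)^{1/4}. \tag{17}$$

It remains to prove the lower bound. Let $\nu$ be a unit normal to $S$ at a point where $[\nabla z]\ne0$. For small $h$,

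$$ch^{1/2}\le\|\nabla z(\cdot+h\nu)-\nabla z\|_{L^2(\mathbb T)}\le C\|\nabla(u^n-z)\|+Ch\|\Delta u^n\| .$$

Choose $h$ to be a small fixed multiple of $(n+1)^{-1/2}$. By (17), the last term can be absorbed, and $\|\nabla(u^n-z)\|\ge c(n+1)^{-1/4}$. Using (17) again,

$$\|\nabla(u^n-u)\|\ge c(n+1)^{-1/4}-C\beta^{1/2}\ge(c-C\theta_0^{1/4})(n+1)^{-1/4}.$$

The constants here do not depend on $\theta_0$, so taking it small finishes the proof. □

Since $\lambda^0=0$ and $u^0=0$, the case $n=0$ gives the orders of $\|\lambda\|$ and $\|\nabla u\|$. Dividing by them yields the relative errors in the table of Section 1. Solving for $n$ gives the iteration counts.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $0<\beta\le\beta_0$,*

$$\operatorname{nit}(\varepsilon,\beta)\asymp\begin{cases}\beta^{-1}\varepsilon^{-4/3}&\text{if $z$ has an edge},\\ \min\{\varepsilon^{-4},(\beta\varepsilon)^{-4/3}\}&\text{if $z$ has a crease}.\end{cases}$$

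### 4.2 Discussion

**Remark 4.1.** For a piecewise smooth image with an edge, the slowdown discussed in [8] is exactly of order $1/\beta$, whichever admissible $\rho$ is fixed. For a crease, the answer depends on what is monitored. Reducing the multiplier error by a fixed large factor takes on the order of $\beta^{-2}$ iterations, which is worse than for an edge. Reducing the $H^1$-error of the image by that factor takes a bounded number. Thus the growth of $\|\lambda\|/\beta$ does not by itself slow the convergence of the image. By Theorem 2.2, the dividing line for the relative $H^1$-error is $z\in H^1_0$.

**Remark 4.2.** The two-parameter functional of [8], with $\beta_1/\beta_2$ fixed, reduces to (1) by a dilation of one axis. The results carry over, with constants depending on this ratio.

**Remark 4.3.** All our statements concern the algorithm in function space. On a fixed mesh the dual problem is strongly convex, so the convergence is eventually linear. We have not studied the transition between the two regimes.

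## References

[1] A. Beck and M. Teboulle, *A fast dual proximal gradient algorithm for convex minimization and applications*, Oper. Res. Lett., 42 (2014), pp. 1–6.

[2] H. Brézis and D. Kinderlehrer, *The smoothness of solutions to nonlinear variational inequalities*, Indiana Univ. Math. J., 23 (1974), pp. 831–844.

[3] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR Izv., 7 (1973), pp. 345–356.

[4] L. Chizat, *Convergence rates of gradient methods for convex optimization in the space of measures*, Open J. Math. Optim., 3 (2022); arXiv:2105.08368.

[5] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[6] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[7] G. Garrigos, L. Rosasco, and S. Villa, *Convergence of the forward-backward algorithm: beyond the worst-case with the help of geometry*, Math. Program., 198 (2023), pp. 937–996.

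[8] R. Glowinski, T. Kärkkäinen, T. Valkonen, and A. Ivannikov, *Nonsmooth SOR for L¹-fitting: Convergence study and discussion of related issues*, J. Sci. Comput., 37 (2008), doi:10.1007/s10915-008-9229-1.

[9] R. Glowinski, J.-L. Lions, and R. Trémolières, *Numerical Analysis of Variational Inequalities*, North-Holland, 1981.

[10] M. Jacobs, F. Léger, W. Li, and S. Osher, *Solving large-scale optimization problems with a convergence rate independent of grid size*, SIAM J. Numer. Anal., 57 (2019), pp. 1100–1123.

[11] T. Kärkkäinen, K. Kunisch, and K. Majava, *Denoising of smooth images using L¹-fitting*, Computing, 74 (2005), pp. 353–376.

[12] F. Pörner and D. Wachsmuth, *An iterative Bregman regularization method for optimal control problems with inequality constraints*, Optimization, 65 (2016); arXiv:1603.05792.

[13] J. Preininger and P. T. Vuong, *On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions*, Comput. Optim. Appl., 70 (2018), pp. 221–238.

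[14] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
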